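# Forced Edge Reversal in Bayesian Networks and its Application to Finding Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a construction which locks a Bayesian network with a Boolean formula. If the formula is satisfiable, the locked distribution is a network of bounded degree whose table entries are bounded away from zero. If it is far from satisfiable, every ordering of the variables has to run a prescribed function backwards.

It follows that a usable ordering cannot be found efficiently, even if the learner may return a complete graph with arbitrary programs for its conditional probabilities. This holds for pointwise approximation within an exponential factor unless P = NP. It holds for approximation in total variation if exponentially hard local one-way functions exist. The construction also shows that it is NP-hard to tell whether the sparsest minimal I-map has $O(n)$ or $\Omega(n^2)$ edges.

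## 1 Introduction

A distribution over $n$ variables can be written as a Bayesian network in any ordering, by applying the chain rule and discarding unnecessary parents. The resulting structures are its *minimal I-maps*. One ordering may give each variable a few parents while another gives a nearly complete graph, so learning is largely a matter of finding the ordering.

Bouckaert [7] and Forbes [12] improve an ordering by undoing edge reversals. Forbes arranges the minimal I-maps in a partial order and searches for a maximal element. In a footnote he assumes that maximal elements differ little in their numbers of edges. They can differ greatly,¹ but that leaves the question behind the assumption. When a sparse network exists, can we at least find an ordering which is good enough to use?

We give "good enough" a very weak meaning. The learner may return any structure, and may compute each conditional probability by any efficient program. It may even choose the next variable after seeing the values of the earlier ones. We show that the answer is no, already for networks of bounded degree with table entries bounded away from zero.

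In Section 3 we attach a formula to a network which computes $y=f(x)$. A satisfying assignment gives an ordering which generates the inputs before the outputs. Without a good assignment, an ordering reveals almost all of $y$ while almost all of $x$ is still hidden. The edges from $x$ to $y$ are then effectively reversed, and parameterising them means inverting $f$.

In Section 4 three choices of $f$ give three applications: to exact learning, to learning from samples, and to the number of edges in a minimal I-map.

¹ Take separation in the undirected graph $K_{2,n-2}$ as the dependency model. Its two minimal triangulations give maximal elements with $2n-3$ and $\binom n2-1$ edges.

## 2 Preliminaries

All variables are discrete, and $n$ is their number. A distribution is *$(d,\lambda)$-simple* if it is represented by a Bayesian network in which each variable has at most $d$ states and at most $d$ neighbours, and each table entry is at least $\lambda$.

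A distribution is *given explicitly* if we are given a polynomial-time sampler for it, together with its expression as a normalised product of factors on boundedly many variables each. Samplers may draw from rational distributions. Fair coins simulate this in polynomial time with error $2^{-n^2}$, which affects none of our bounds.

A *sequential model* is a Boolean circuit which takes a partial assignment and returns an unassigned variable and a rational distribution on its states. A malformed output is read as the first unassigned variable with the uniform distribution. Running the circuit repeatedly from the empty assignment defines a distribution $Q$. Sequential models include all Bayesian networks with efficiently computable conditional probabilities, and autoregressive neural networks with fixed or adaptive orderings.

Chickering, Heckerman and Meek [9] have shown that finding the network with the fewest parameters is NP-hard, even with an independence oracle. Bhattacharyya et al. [5] have extended this to the case where a network within the parameter bound is promised to exist. These results concern meeting the bound exactly, and in their instances a network of linear size is easy to write down.

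Lin et al. [16] and Kim et al. [15] have shown that conditional probabilities can be intractable in particular orderings. Biswal, Vuffray and Lokhov [6] propose ways of choosing an ordering from a Markov network. On the positive side, Abbeel, Koller and Ng [1] have shown that simple distributions can be learned in polynomial time if the output is a factor graph.

A function $f:\{0,1\}^m\to(\{0,1\}^b)^m$ is *$\ell$-local* if $b\le\ell$, each block $f_j$ depends only on a set $I_j$ of at most $\ell$ inputs, and each input lies in at most $\ell$ of these sets. By convention $j\in I_j$. The *distance* between two outputs is the number of blocks in which they differ. Throughout, $m$ is sufficiently large, strings are added modulo 2, and logarithms are to base 2.

A *formula* is a conjunction of $m$ clauses of at most three literals, on at most $m$ Boolean variables, each occurring in at most five clauses. We use three published results.

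**Fact 1** (Feige [10]). *There is an $\varepsilon>0$ for which it is NP-hard to distinguish satisfiable formulas from* far *formulas, those in which every assignment falsifies at least $\varepsilon m$ clauses.*

At the cost of halving $\varepsilon$ we may take $m$ to be a power of two, by adding unit clauses on new variables.

**Fact 2** (Alon [2], with the expander mixing lemma). *For every $\beta>0$ there is a $D$ such that a $D$-regular graph on $\{1,\ldots,m\}$ can be constructed in polynomial time in which every set of at least $\beta m$ vertices has more than $(1-\beta)m$ neighbours.*

**Fact 3** (Capalbo et al. [8]). *There are $\Delta\ge2$ and $\mu>0$ such that, for $m$ a power of two, a bipartite graph with $4m$ left vertices of degree $\Delta$ and $m/2$ right vertices can be constructed in polynomial time in which every set $S$ of at most $\mu m$ left vertices has at least $3\Delta|S|/4$ neighbours.*

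Two functions are used throughout.

**noisy**: *String* → *String*

*noisy*$(u)$ flips each bit of $u$ independently with probability $\eta$, where $\eta\le1/2$ is a rational constant.

**overlap**: *Distribution* × *Distribution* → $[0,1]$

*overlap*$(P,Q)=\sum_z\min(P(z),Q(z))$, which is one minus the total variation distance.

## 3 Locked Networks

In this section we define the locked distribution and describe its orderings. The proofs are in Appendix A.

Fix a formula $\varphi$ and a constant $0<\beta\le1/8$, and put $k=\lceil\beta m\rceil$. Let $N(i)$ be the neighbours of $i$ in the graph of Fact 2. The indices $1,\ldots,m$ are called *sites*.

**Definition 1** *An* option *of site $i$ is an assignment to the Boolean variables of the clauses numbered by $N(i)$ which satisfies all those clauses. Options of different sites are regarded as distinct. Two options* conflict *if they give some Boolean variable different values.*

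This is the conflict graph of Feige et al. [11], amplified by an expander in the manner of Alon et al. [3]. Each site has at most $7^D$ options, and they conflict with options of at most $15D^2$ sites. We place secret shares on the conflicts. Secret sharing has been combined with gap problems before, notably by Hirahara [14] for the problem of learning programs.

> **Function *Lock***: *Formula* × *Local Function* → *Distribution*
>
> *Lock*$(\varphi,f)$, with constants $\beta$ and $\eta$, is sampled as follows.
>
> 1. Draw $x\in\{0,1\}^m$ uniformly. For each $j$ and $i\in I_j$ let $p_{ij}=\mathit{noisy}(x_i)$. Let $y_j=\mathit{noisy}\big(f_j((p_{ij})_{i\in I_j})\big)$.
> 2. Write $p_i=(p_{ij})_j$, and let $\pi(\cdot\mid p_i)$ be the conditional distribution of $x_i$ given $p_i$. For each option $o$ of site $i$, draw a bit $a_o$ independently from $\pi(\cdot\mid p_i)$.
> 3. For each site let $t_i=\mathit{noisy}(y_{N(i)})$.
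> 4. For each ordered pair $(o,o')$ of conflicting options, with $o$ at site $i$, draw a uniform string $r_{oo'}$ and let $s_{oo'}=\mathit{noisy}(r_{oo'}+y_{N(i)})$.
> 5. **return** the variables
> $$B_i=(x_i,p_i,y_i,t_i)\ \text{ for each site},\qquad X_o=\big(a_o,(s_{oo'})_{o'},(r_{o'o})_{o'}\big)\ \text{ for each option}.$$

The variables *at site $i$* are $B_i$ and the $X_o$ for its options. There is a constant $C$, depending on $\ell$ and $\beta$ but not on $\eta$, such that each variable has at most $C$ bits and there are at most $Cm$ bits in all. In particular $m\le n\le Cm$.

Write $P=\mathit{Lock}(\varphi,f)$. A complete assignment $z$ records every draw, so it determines the input $x(z)$ and the number $e(z)$ of bits flipped by *noisy*. Each bit contributes one local factor to $P(z)$, so $P$ is given explicitly. The factor is $\eta$ for a flipped bit, and otherwise it is $1/2$, $1-\eta$ or $\pi(a_o\mid p_i)$. Hence

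$$P(z)\le\eta^{e(z)}.\tag{1}$$

If at every site all the $p_{ij}$ and $a_o$ equal $x_i$, then each $\pi(a_o\mid p_i)\ge1/2$, and so

$$P(z)\ge2^{-Cm}\eta^{e(z)}.\tag{2}$$

To see how the lock works, consider the ways of learning about $x_i$. The variable $B_i$ contains it, but also shows the outputs $y_{N(i)}$. The variable $X_o$ contains a perfect substitute $a_o$, and its shares alone are uniformly random. Two conflicting options, however, hold matching shares and together show $y_{N(i)}$. A satisfying assignment selects one option at every site without a conflict, which gives the following theorem.

**Theorem 1** *If $\varphi$ is satisfiable and $f$ is $\ell$-local, then Lock$(\varphi,f)$ is $(d,\lambda)$-simple. Here $d$ depends only on $\ell$ and $\beta$. The constant $\lambda$ depends only on $\ell$, $\beta$ and $\eta$, and is positive when $\eta$ is.*

We now consider arbitrary orderings.

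**Definition 2** *A set $A$ of variables* touches *site $i$ if it contains a variable at $i$. It* breaks *site $i$ if it contains $B_i$, or contains $X_o$ and $X_{o'}$ for an option $o$ of $i$ and a conflicting option $o'$.*

**Lemma 2** *Let $A$ touch exactly $2k$ sites.*

*(a) If $A$ breaks fewer than $k$ sites, then some assignment falsifies fewer than $\beta m$ clauses of $\varphi$.*

*(b) Otherwise there is a set $J$ of more than $(1-\beta)m$ indices with the following property. Each assignment $w$ to $A$ determines blocks $\hat y_j(w)$, $j\in J$, and every $z$ extending $w$ has $f_j(x(z))=\hat y_j(w)$ for all but at most $e(z)$ indices in $J$.*

The block $\hat y_j(w)$ is read from some $t_i$ or from some sum $r_{oo'}+s_{oo'}$.

Thus when $\varphi$ is far, every ordering reaches a point where most of $f(x)$ is visible and only $2k$ sites have been touched. A sequential model must then supply $x$. The *Reverse* function exploits this by guessing the small amount of information needed to bring the model to that point.

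> **Function *Reverse***: *Sequential Model* × *Output* → *Input*
>
> *Reverse*$(Q,u)$ attempts to find a preimage of $u$ under $f$.
>
> 1. Draw $y$ uniformly from the outputs within distance $2\beta m$ of $u$. Draw a list of $2k$ uniform strings of $\ell+1$ bits.
> 2. Perform steps 3 and 4 of *Lock* with this $y$.
> 3. Let the model choose variables, but supply their values as follows. When it touches a new site $i$, read $(x_i,p_i)$ from the next string of the list and perform step 2 of *Lock* at $i$. This fixes all variables at $i$. Stop once the assigned variables touch $2k$ sites.
> 4. Complete the assignment to $z$ using the model's own probabilities.
> 5. **return** $x(z)$.

The next theorem says that even a very poor model makes *Reverse* succeed too often for a hard function.

**Theorem 3** *For every $\ell$ and $\delta>0$ there are $\beta,\eta,\gamma>0$ with the following property. Let $\varphi$ be far, let $f$ be $\ell$-local, and let $Q$ be a sequential model with*
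$$\mathit{overlap}(\mathit{Lock}(\varphi,f),Q)\ge2^{-\gamma m}.$$
*Then, for uniform $x$, Reverse$(Q,f(x))$ returns a preimage of $f(x)$ with probability at least $2^{-\delta m}$.*

The running time of *Reverse* is polynomial in $m$ and the size of the model.

## 4 Applications

In this section we apply the lock to three functions. The proofs are in Appendix B.

### 4.1 Exact Learning with Arbitrary Parameterisations

A learner which cannot find a sparse structure might settle for a dense one whose conditional probabilities have short programs. Taking $f$ to be the function which evaluates the clauses of $\varphi$ rules this out.

**Theorem 4** *There is a $d$ such that for every $K\ge1$ there is a $\lambda>0$ for which the following holds unless P = NP. No polynomial-time algorithm, given a $(d,\lambda)$-simple distribution $P$ explicitly, always returns a sequential model $Q$ with*
$$K^{-n}P(z)\le Q(z)\le K^nP(z)\quad\text{for all }z.$$

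The case $K=1$ is exact learning. The proof extracts a nearly satisfying assignment from whatever the learner returns. Either the ordering itself contains one, or the model can be told that the clauses are true and asked for the inputs.

### 4.2 Learning from Samples

A statistical learner need only be accurate on typical assignments, so here we need a function which is hard to invert on average.

**Assumption H** *There are $\ell$, $\delta>0$ and $\ell$-local functions $f^{(m)}$ on $m$ inputs such that every polynomial-size family of circuits, for all large $m$, finds a preimage of $f^{(m)}(x)$ with probability less than $2^{-\delta m}$ over uniform $x$.*

Goldreich's function [13] on a regular expander is the standard candidate. Exponential hardness assumptions for local functions are studied by Applebaum [4].

**Theorem 5** *Under Assumption H there are $d$ and $\lambda>0$ for which the following holds. No randomised polynomial-time algorithm returns, for every $(d,\lambda)$-simple $P$ and with probability at least $1/2$, a sequential model within total variation distance $1-1/n$ of $P$. This is so whether the algorithm receives samples from $P$ or is given $P$ explicitly.*

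Abbeel, Koller and Ng [1] remark that their algorithm, applied to a Bayesian network, returns a factor graph and not a network. Theorem 5 shows that under Assumption H this is unavoidable. Bounded-degree positive Bayesian networks can be learned efficiently as undirected models, but not as fully observed directed models, however these are parameterised.

### 4.3 The Sparsest Minimal I-Map

Finally we return to counting edges, for which no cryptographic assumption is needed. We take $f$ to be a sparse linear map defined by an expander. Small sets of outputs of such a map are independent, a property used for example in [17].

**Theorem 6** *There are $d$ and $\lambda,c>0$ such that, for an explicitly given $P$, it is NP-hard to distinguish the following cases.*

*(a) $P$ is $(d,\lambda)$-simple.*

*(b) Every Bayesian network $Q$ with at most $cn^2$ edges has $\mathrm{KL}(P\,\|\,Q)\ge cn$. In particular, every I-map of $P$ has more than $cn^2$ edges.*

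*With $\lambda=0$, the same holds for distributions whose conditional independence statements can all be decided in polynomial time.*

Whether a DAG is an I-map can be checked with the $n$ statements of its causal list. So, unless P = NP, no polynomial-time algorithm with an independence oracle can guarantee an I-map with at most $cn^2$ edges, even when one with at most $dn/2$ edges exists. Up to a constant factor, the complete graph is the best that can be guaranteed. This applies to every efficient strategy for searching the partial order of [12].

## 5 Conclusion

We have shown that the favourable ordering of a Bayesian network can be hidden behind a satisfiability problem, while the network keeps bounded degree and positive tables. An ordering which does not nearly solve the problem must reverse a function of our choice.

Three consequences were drawn. Unless P = NP, no efficient learner finds a sequential model which is pointwise accurate, and none can guarantee an I-map with $o(n^2)$ edges. Under Assumption H, none finds a sequential model which is statistically close.

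The constant $d$ is large and $\lambda$ is small, and we have not tried to optimise them. Faithfulness is not assumed. The results do not apply to learners which introduce hidden variables, since *Lock* is itself an efficient sampler. Whether Theorem 5 follows from ordinary one-way functions remains open.

## Appendix A

This appendix proves the results of Section 3.

### Proof of Theorem 1

Restrict a satisfying assignment to obtain an option $o_i$ at each site, and call the variables $X_{o_i}$ *chosen*. No two chosen options conflict.

We first rearrange the sampler. Given $p_i$, the bits $x_i$ and $a_o$ at site $i$ are independent and identically distributed, and all other draws depend on them only through $p$. We may therefore exchange the roles of $x_i$ and $a_{o_i}$. That is, we draw $a_{o_i}$ uniformly, let $p_{ij}=\mathit{noisy}(a_{o_i})$, and draw $x_i$ and the remaining $a_o$ from $\pi(\cdot\mid p_i)$.

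Similarly, the distribution of a pair $(r_{oo'},s_{oo'})$ given $y$ is symmetric. Either share may be drawn first, uniformly, and the other obtained as a noisy copy of its sum with $y_{N(i)}$. The chosen variables contain at most one share from each pair, and we draw that share first.

Now order the variables in three stages.

*First come the chosen variables.* They are independent and uniform, and need no parents.

*Next come $B_1,\ldots,B_m$.* Let the *bundle* $G_j$ consist of the $p_{ij}$ with $i\in I_j$, the block $y_j$, and the noisy copies of $y_j$ in the $t_i$. Given the chosen variables, the bundles are independent, and the distribution of $G_j$ depends only on the $a_{o_i}$ with $i\in I_j$. The conditional probability of $B_1,\ldots,B_i$ is therefore
$$\prod_j\Pr\big(\text{the part of }G_j\text{ in }B_1,\ldots,B_i\ \big|\ \text{chosen variables}\big)\ \prod_{i'\le i}\pi(x_{i'}\mid p_{i'}).$$
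On dividing by the same expression for $i-1$, only $\pi(x_i\mid p_i)$ and the bundles meeting $B_i$ remain. There are at most $\ell+D$ such bundles. Each meets at most $\ell+D$ of the $B$'s and depends on at most $\ell$ chosen variables. Those chosen variables, and the earlier of those $B$'s, serve as the parents of $B_i$.

*Last come the remaining $X_o$, in any order.* The bit $a_o$ depends only on the $B_i$ at its site. A share is uniform if its partner has not yet appeared. Otherwise it depends only on its partner and on $D$ blocks of $y$, which lie in $D$ of the $B$'s.

Join two sites if they are adjacent in the expander, if one lies in the set $I_j$ of the other, or if they have conflicting options. This graph has bounded degree, and every parent found above is at bounded distance from its child. Hence the numbers of parents and of children are both bounded in terms of $\ell$ and $\beta$.

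For $\eta>0$, each configuration of a bundle has probability at least a fixed power of $\eta$, and $\pi\ge\eta^\ell$. So every table entry is at least a fixed power of $\eta$. ∎

### Proof of Lemma 2

(a) More than $k$ sites are touched but not broken. At each of them $A$ contains an option which conflicts with no option in $A$. These options extend to a common assignment. It satisfies every clause numbered by a neighbour of one of these sites, and by Fact 2 there are more than $(1-\beta)m$ such clauses.

(b) Let $J$ be the set of neighbours of broken sites, so that $|J|>(1-\beta)m$. For $j\in J$ fix a broken site $i$ with $j\in N(i)$. Then $A$ contains $t_i$, or both shares of a pair $(o,o')$ with $o$ at $i$. Let $\hat y_j$ be the block for $j$ in $t_i$ or in $r_{oo'}+s_{oo'}$.

This block equals $f_j(x)$ unless a bit was flipped in some $p_{i'j}$, in $y_j$, or in the copy of $y_j$ which was read. Each flip concerns only one index $j$. ∎

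### Proof of Theorem 3

We may assume $\delta\le1$. Let $H_2$ be the binary entropy function, put $\gamma=H_2(2\beta)+3\beta(\ell+1)$, and choose $\beta\le\min(\varepsilon,1/8)$ so that $7\gamma\le\delta$. Then $2^{\gamma m}$ bounds both the number of outputs within distance $2\beta m$ of a given one and the number of lists in step 1 of *Reverse*.

Call $z$ *typical* if $e(z)\le\beta m$. By (1) the other assignments have total probability at most $2^{Cm}\eta^{\beta m}$. Choose $\eta>0$ so that this is at most $2^{-m}$.

For a complete assignment $z$, let the model choose variables and answer it from $z$ until $2k$ sites are touched. Call the resulting partial assignment $w(z)$, and write $[w]$ for the set of extensions of $w$. Any extension of $w(z)$ produces the same run, so the sets $[w(z)]$ partition the complete assignments. Below, $w$ ranges over these partial assignments. Put
$$P(w,u)=P\{z\in[w]:\ z\text{ is typical and }f(x(z))=u\}.$$

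**The simulation.** Let $\sigma(w\mid u)$ be the probability that step 3 of *Reverse*$(Q,u)$ ends with $w$. We claim that
$$\Pr[f(x)=u]\ \sigma(w\mid u)\ \ge\ 2^{-2\gamma m}P(w,u).\tag{3}$$

Fix values $(x,p,y)$ which occur in some typical assignment and have $f(x)=u$. Then $y$ is within distance $\beta m$ of $u$. With probability at least $2^{-2\gamma m}$, step 1 draws this $y$ together with a list giving the values $(x_i,p_i)$ at the sites touched by $w$, in the order they are touched.

Given $(x,p,y)$, the distribution of the variables at those sites depends only on these data. So after such a draw, step 3 ends with $w$ with probability exactly $P([w]\mid x,p,y)$. Thus
$$\sigma(w\mid u)\ge2^{-2\gamma m}P([w]\mid x,p,y).$$
Multiplying by $P(x,p,y)$ and summing over all such $(x,p,y)$ gives (3).

**The completion.** If $Q(z)>0$, step 4 completes $w(z)$ to $z$ with probability $Q(z)/Q([w(z)])$. This is a success when $u=f(x(z))$. By (3), the probability of success is at least
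$$2^{-2\gamma m}\sum_{z:\,Q(z)>0}Q(z)\,\frac{P\big(w(z),f(x(z))\big)}{Q([w(z)])}.\tag{4}$$

Call a typical $z$ *light* if $P(w(z),f(x(z)))<2^{-3\gamma m}Q([w(z)])$.

Since $\varphi$ is far, Lemma 2(b) applies to every $w$. Extend $\hat y(w)$ by zero blocks outside $J$. For typical $z\in[w]$, the output $f(x(z))$ is within distance $2\beta m$ of $\hat y(w)$, so it takes at most $2^{\gamma m}$ values. Therefore
$$P(\text{light})\le\sum_w2^{\gamma m}\,2^{-3\gamma m}Q([w])=2^{-2\gamma m}.$$

The assignments which are typical and not light consequently have $Q$-probability at least
$$\mathit{overlap}(P,Q)-2^{-m}-2^{-2\gamma m}\ \ge\ 2^{-\gamma m-1}.$$
For each of them the fraction in (4) is at least $2^{-3\gamma m}$. So (4) is at least $2^{-6\gamma m-1}\ge2^{-\delta m}$. ∎

## Appendix B

This appendix proves the results of Section 4. In the reductions a learner is always stopped at its polynomial time bound, and the formula is rejected if the learner has returned nothing.

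### Proof of Theorem 4

Given $\varphi$, let $f_j(x)$ be the truth value of clause $j$ under $x$. This function is 6-local. Put $\beta=\varepsilon/20$, which fixes $C$ and $d$. Choose $\eta>0$ with $\eta^\beta\le(2K)^{-2C}$, which fixes $\lambda$.

Suppose that the learner exists. Run it on $P=\mathit{Lock}(\varphi,f)$ to obtain $Q$. Let $z^0$ be the assignment in which all bits of $x,p,a,r$ are 0 and all bits of $y,t,s$ are 1. Compute $w=w(z^0)$ as in the proof of Theorem 3.

If the variables of $w$ break fewer than $k$ sites, accept. Otherwise complete $w$ to $z$ by following the model and always taking a most probable state. Accept if $x(z)$ falsifies fewer than $\varepsilon m$ clauses, and reject if not.

By Lemma 2(a), a far formula is never accepted. Suppose now that $x^*$ satisfies $\varphi$ and that at least $k$ sites are broken. By Theorem 1 the learner's guarantee applies.

Form $z^1$ from $z^0$ by setting $x_i$, $p_{ij}$ and $a_o$ to $x_i^*$ at every untouched site $i$. Then $z^1$ extends $w$. Its only flipped bits are among the $y_j$ whose clause contains a Boolean variable numbered by a touched site, so $e(z^1)\le10k$. By (2),
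$$Q([w])\ge Q(z^1)\ge K^{-n}2^{-Cm}\eta^{10k}.$$

Taking most probable states gives $Q(z)\ge2^{-Cm}Q([w])$. Using (1) and $n\le Cm$,
$$\eta^{e(z)}\ge P(z)\ge K^{-n}Q(z)\ge(2K)^{-2Cm}\eta^{10k}\ge\eta^{11k}.$$
Hence $e(z)\le11k$.

Every $\hat y_j(w)$ equals 1, so by Lemma 2(b) the assignment $x(z)$ falsifies at most $\beta m+11k\le12k<\varepsilon m$ clauses. The formula is accepted. We have solved the problem of Fact 1 in deterministic polynomial time. ∎

### Proof of Theorem 5

Take $\ell$, $\delta$ and $f^{(m)}$ from Assumption H, then $\beta,\eta,\gamma$ from Theorem 3, and then $d,\lambda$ from Theorem 1. Suppose that the learner exists.

Given $\varphi$, run the learner on $P=\mathit{Lock}(\varphi,f^{(m)})$, supplying samples or the explicit description as required. Let $Q$ be its output. We can sample $P$, and can evaluate both $P(z)$ and $Q(z)$. So in polynomial time, and with probability $1-o(1)$, we can estimate
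$$\mathit{overlap}(P,Q)=\mathbb E_{z\sim P}\min\big(1,Q(z)/P(z)\big)$$
to within $1/(4n)$. Accept if the estimate exceeds $1/(2n)$.

If $\varphi$ is satisfiable, then by Theorem 1 it is accepted with probability at least $1/2-o(1)$.

If $\varphi$ is far, then every model within the learner's size bound has overlap less than $2^{-\gamma m}$. Otherwise Theorem 3, with the formula, the model and the best coin tosses built in, would give polynomial-size circuits contradicting Assumption H. So $\varphi$ is accepted with probability $o(1)$.

Repeating the test and fixing its coin tosses gives polynomial-size circuits for the problem of Fact 1, and hence for all of NP. Preimages under $f^{(m)}$ can then be found bit by bit by polynomial-size circuits, which again contradicts Assumption H. ∎

### Proof of Theorem 6

**The function.** Take the graph of Fact 3. For a set $S$ of at most $\mu m$ left vertices, at least $2\cdot\frac34\Delta|S|-\Delta|S|\ge|S|$ right vertices receive exactly one edge from $S$.

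Split each right vertex into as few vertices of degree at most $8\Delta$ as possible. This preserves the property and leaves at most $m$ right vertices. Regard them as inputs, and let each left vertex output the sum of the inputs along its edges. Grouping the outputs in fours gives a linear $(8\Delta+1)$-local function $f$. Writing $f_S$ for the sum of the output bits in $S$, we have
$$f_S\text{ involves at least }|S|\text{ inputs whenever }|S|\le\mu m.\tag{5}$$

Put $\beta=\min(\varepsilon,1/8,\mu/5)$ and $P=\mathit{Lock}(\varphi,f)$. Satisfiable formulas give case (a) by Theorem 1. Assume from now on that $\varphi$ is far.

**Labels.** Let $W$ be the space of linear forms over $\mathbb F_2$ in independent symbols, one for each bit of $x$, $y$ and $r$. Label each bit of each variable by its noiseless value:

- $x_i$, $p_{ij}$ and $a_o$ are labelled $x_i$;
- bits of $y$ and $t$ are labelled by the corresponding $y$-symbol;
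- bits of $r$ are labelled by their own symbol;
- bits of $s$ are labelled by the corresponding sum $r+y$.

The labels span $W$, and each contains at most one $y$-symbol. Let $\rho$ be the linear map which substitutes $f(x)$ for $y$. Its kernel $R$ consists of the *relations* $y_S+f_S(x)$, where $y_S$ is the sum of the $y$-symbols in $S$. Put $h=\dim\rho(W)$.

Since $f$ is linear, and $\pi$ is unchanged by complementing both its arguments, a sample from $P$ has the form $z^\circ+\nu$. Here $z^\circ$ evaluates the $\rho$-images of the labels at uniform $(x,r)$, and the noise $\nu$ is independent of $(x,r)$.

Each bit of $\nu$ is non-zero with probability $O(\eta)$. For $a_o$ this is because $a_o$ and $x_i$ each agree with $p_{ii}$ with probability $1-\eta$. So for all sufficiently small constants $\eta\ge0$, the entropy satisfies
$$H(P)\le h+H(\nu)\le h+m/2.\tag{6}$$

**Fresh and heavy bits.** Let $Q$ be a Bayesian network. Take a topological sort of its variables and refine it to an ordering of the bits. For a bit $v$, let $\Pi_v$ consist of the earlier bits of its variable and all bits of that variable's parents.

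Call $v$ *fresh* if the $\rho$-image of its label is outside the span of the $\rho$-images of the labels in $\Pi_v$. Call it *heavy* if $|\Pi_v|+1>\mu m$.

A fresh bit has $H(v\mid\Pi_v)\ge H(v\mid\Pi_v,\nu)=1$. Therefore
$$\mathbb E_P[-\log Q]\ \ge\ \sum_vH(v\mid\Pi_v)\ \ge\ \#\text{fresh}.\tag{7}$$

Let $A$ be the shortest initial segment of the variables which touches $2k$ sites, and let $V$ be the span of its labels. Lemma 2(b) applies. By its proof, $V$ contains the $4|J|\ge7m/2$ symbols of the blocks $y_j$, $j\in J$. Their $\rho$-images span at most $m$ dimensions, so
$$\dim V-\dim\rho(V)=\dim(V\cap R)\ge5m/2.\tag{8}$$

Call a relation $y_S+f_S(x)$ *short* if it lies in $V$ and $|S|\le\mu m$. Forms in $V$ involve only the $2k$ inputs at touched sites, so by (5) a short relation has $|S|\le2k$. Since $4k\le\mu m$, the short relations form a subspace $R'$. By (5) again, the map $y_S+f_S\mapsto f_S$ is injective on $R'$. Hence $\dim R'\le2k\le m/2$.

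Exactly $\dim V-\dim R'$ bits of $A$ have a label outside the span of $R'$ and the earlier labels. Suppose that such a bit $v$ is not fresh. Then its label, added to some labels from $\Pi_v$, gives a relation in $V$ which is not short. This relation has more than $\mu m$ $y$-symbols, so $v$ is heavy.

After $A$, at least $h-\dim\rho(V)$ bits are fresh, because the $\rho$-images of all the labels span $\rho(W)$. Adding the two counts and using (8),
$$\#\text{fresh}+\#\text{heavy}\ \ge\ (\dim V-\dim R')+(h-\dim\rho(V))\ \ge\ h+2m.$$

**Counting edges.** If at least $m$ bits are heavy, then at least $m/C$ variables have more than $\mu m/C-1$ parents each. As $n\le Cm$, this is more than $cn^2$ edges for a suitable constant $c>0$.

Otherwise more than $h+m$ bits are fresh. Then (6) and (7) give $\mathrm{KL}(P\,\|\,Q)\ge m/2$, which is at least $cn$ after decreasing $c$ if necessary. This is case (b).

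Finally, when $\eta=0$ the distribution is uniform on a known linear subspace. The entropy of any set of variables is then the rank of a known matrix, so every conditional independence statement can be decided by Gaussian elimination. ∎
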